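# The Exact Worst-Case Rate of the Block Paige–Saunders Method for Nuclear Norm Regularized Least Squares Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper analyzes Feng's block Paige–Saunders bidiagonalization (PSB) method for nuclear norm regularized least squares (NNRLS) problems. We assume exact arithmetic and exact solution of the projected problems, and we impose no rank condition on the data or the solution. First, we show that the worst-case factor by which $k$ steps reduce the objective error is the value $\rho_k(\varkappa)$ of a scalar polynomial problem. Here $\varkappa$ is the condition number in Feng's analysis. We evaluate this factor in closed form for $k\le\sqrt\varkappa/2$. For every $k$ it is at most $\frac{16\varkappa}{\varkappa-1}q^{2k}$, where $q=\frac{\sqrt\varkappa-1}{\sqrt\varkappa+1}$, and this bound is asymptotically exact, including its constant. In sufficiently large dimension, no deterministic algorithm that accesses the data matrix only through block products, $k$ of them with its transpose, has a better guarantee. Second, we prove that the singular values of the iterates converge at the rate $\mathcal O(kq^{2k})$, without strict complementarity. Third, we prove that the restarted method converges globally and linearly for every cycle length $s\ge2$.

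**Key words:** Nuclear norm regularization; Block PSB process; Krylov subspace; Worst-case analysis; Restarted algorithm

**AMS:** 65F10, 65K05, 90C25, 90C60

## 1 Introduction

Low-rank models in multi-task learning and multivariate regression [14, 18] lead to the NNRLS problem

$$
\min_{X\in\mathbb R^{n\times\ell}}\Big\{f(X):=\tfrac12\|CX-D\|_F^2+\mu\|X\|_*\Big\},\tag{1}
$$

where $C\in\mathbb R^{m\times n}$, $D\in\mathbb R^{m\times\ell}$, $\mu>0$, and $\|\cdot\|_*$ is the nuclear norm. The general rates of proximal gradient methods for (1) are $\mathcal O(k^{-1})$ and $\mathcal O(k^{-2})$ [2]. Zhou and So [19] obtained an error bound under strict complementarity. This gives linear convergence at a rate that depends on the error bound constant.

Feng [6] recently proposed minimizing $f$ over the block Krylov subspace $\mathcal K_k$ built by the block PSB process. Denote the resulting iterate by $X_k$, the solution by $X_{\rm opt}$, and the singular values of $X_{\rm opt}$ by $\sigma_1\ge\sigma_2\ge\cdots$. Let $H=C^TC$, let $\varkappa$ be the condition number of $H+\frac{\mu}{\sigma_1}I$, and let $q=\frac{\sqrt\varkappa-1}{\sqrt\varkappa+1}$. Feng proved that the distance $\delta_k$ from $X_{\rm opt}$ to $\mathcal K_k$ is at most $2q^k\|X_{\rm opt}\|_F$. His main result [6, Theorem 2] is

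$$
f(X_k)-f(X_{\rm opt})\le
\begin{cases}
\frac12\|H\|_2\delta_k^2+\mu\sqrt\ell\,\delta_k&\text{in general},\\[3pt]
\frac12\big(\|H\|_2+\sqrt5\mu/\sigma_\ell\big)\delta_k^2&\text{if }\operatorname{rank}(X_{\rm opt})=\ell,
\end{cases}\tag{2}
$$

together with bounds on $\|X_k-X_{\rm opt}\|_F$ when $C$ has full column rank. Thus (2) gives the conjugate gradient (CG) rate $q^{2k}$ only for solutions of full rank, although the regularizer is meant to produce low rank. His convergence result for the restarted method needs both rank conditions and sufficiently long cycles.

The closest other results concern different regularizers. For trust-region and cubic-regularized problems, Carmon and Duchi [4] proved that $k$ Krylov steps reduce the objective error by a factor of at most $36e^{-4k/\sqrt\varkappa}$, and they gave accompanying lower bounds. For $\ell=1$, their theorem bounds the error in (1) relative to $\frac12\|CX_{\rm opt}\|_F^2+\mu\|X_{\rm opt}\|_*$. This quantity can exceed $f(0)-f(X_{\rm opt})$ by an arbitrary factor (Section 5.2). Berg Thomsen and Doikov [3] found the optimal orders of convergence for the regularizers $\|x\|_2^p$ with $p\ge2$. Jia and Wang [9] showed that the scalar trust-region multiplier converges at the squared rate. Feng and Wu [7] analyzed a block Lanczos method under orthogonality constraints. We know of no bound for the block PSB method on (1) beyond those of [6].

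In this paper, we determine the worst-case behavior of the method. As in [6], arithmetic is exact and the projected problems are solved exactly. For all data with $X_{\rm opt}\ne0$ and $\varkappa>1$ (the other cases are trivial), we prove

$$
\frac{f(X_k)-f(X_{\rm opt})}{f(0)-f(X_{\rm opt})}\le\rho_k(\varkappa)\le
\min\left\{\Big(1+\frac1\varkappa\cot^2\frac{\pi}{4k}\Big)^{-2},\ \frac{16\varkappa}{\varkappa-1}\,q^{2k}\right\}.\tag{3}
$$

The factor $\rho_k(\varkappa)$ is the exact worst case for every $k$ and $\ell$. It equals the first expression in (3) for $k\le\sqrt\varkappa/2$, and it is asymptotic to the second as that expression tends to zero. In large dimension it is also the optimal guarantee among deterministic algorithms based on block products. We further prove that $(X_k^TX_k)^{1/2}$ converges at the rate $\mathcal O(kq^{2k})$, and that $X_k$ is a near-best approximation from $\mathcal K_k$. Finally, we obtain a contraction factor for every restart cycle of length $s\ge2$, from any starting matrix.

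Recovering just the exponent $2k$ in the rank-deficient case takes only a short argument, given in Theorem 1(ii). Most of the work goes into the sharp relative bound (3), the superconvergence, and the restarts.

Section 2 collects the optimality conditions and recalls the block PSB process. Section 3 contains the main theorem and the matching lower bound. Section 4 treats restarts, Section 5 gives two examples, and Section 6 concludes. We write $\langle X,Y\rangle=\operatorname{trace}(X^TY)$ and $|X|=(X^TX)^{1/2}$. The range of $X$ is $\mathcal R(X)$, the real polynomials of degree at most $k$ form $\mathcal P_k$, and $T_k$ is the Chebyshev polynomial of the first kind.

## 2 Preliminaries

### 2.1 Optimality conditions

Let $G=C^TD$. The uniqueness assertion below also follows from [11].

**Lemma 1.** *Problem (1) has a unique solution, and $\mathcal R(X_{\rm opt})\subseteq\mathcal R(C^T)$. Put $M=|X_{\rm opt}|$, $R=D-CX_{\rm opt}$ and $S=C^TR/\mu$. Then:*

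*(i) $\|S\|_2\le1$, $\ X_{\rm opt}=SM$, $\ (I-S^TS)M=0$, and $HSM+\mu S=G$.*

*(ii) With $\beta(X):=\|X\|_*-\langle S,X\rangle\ge0$,*

$$
f(X)-f(X_{\rm opt})=\tfrac12\|C(X-X_{\rm opt})\|_F^2+\mu\beta(X).\tag{4}
$$

*(iii) $\|R\|_2\le\|D\|_2$ and $\|M\|_2\le\|D\|_2^2/(4\mu)$.*

**Proof.** A minimizer exists because $f$ is coercive. Take any minimizer, with compact SVD $U_1\Sigma_1V_1^T$. Optimality says that $S$ is a subgradient of the nuclear norm there. By [17], this means $S=U_1V_1^T+Z$ with $U_1^TZ=0$, $ZV_1=0$ and $\|Z\|_2\le1$. This gives (i), the range inclusion, and $S^TX_{\rm opt}=M$. Expanding the square in (1) gives (ii). By (4), two minimizers have the same image under $C$. Both have range in $\mathcal R(C^T)$, so they coincide.

Finally, $R^TCX_{\rm opt}=\mu M$. Hence

$$
D^TD=R^TR+2\mu M+X_{\rm opt}^THX_{\rm opt}=4\mu M+(R-CX_{\rm opt})^T(R-CX_{\rm opt}),
$$

which proves (iii). ∎

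Let $v_1,\dots,v_\ell$ be orthonormal eigenvectors of $M$ for $\sigma_1\ge\dots\ge\sigma_\ell\ge0$, and let $r=\operatorname{rank}(X_{\rm opt})$. Put $s_i=Sv_i$ and $A_i=\sigma_iH+\mu I$. Lemma 1(i) gives

$$
X_{\rm opt}v_i=\sigma_is_i,\qquad A_is_i=Gv_i,\qquad \|s_i\|_2=1\ \text{ for } i\le r.\tag{5}
$$

This splitting into shifted linear systems comes from [6, Lemma 3].

The function $\beta$ is subadditive and positively homogeneous. For $i\le r$, $y\in\mathbb R^n$ and $w>0$,

$$
\beta(yv_i^T)=\|y\|_2-s_i^Ty=\frac{\|y-ws_i\|_2^2-(\|y\|_2-w)^2}{2w}.\tag{6}
$$

Dropping the last square gives the quadratic majorization used in reweighting methods [1, 10].

Let $a$ and $b$ be the smallest and largest eigenvalues of $H$, and let $\lambda_+$ be its smallest positive eigenvalue. By Lemma 1(iii),

$$
\varkappa=\frac{\sigma_1b+\mu}{\sigma_1a+\mu}\le\chi:=1+\frac{\|C\|_2^2\|D\|_2^2}{4\mu^2}.
$$

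Every $A_i$ has condition number at most $\varkappa$. If $X_{\rm opt}=0$ or $\varkappa=1$, then (5) gives $\mathcal R(X_{\rm opt})\subseteq\mathcal R(G)$, and one step solves the problem. We exclude these two cases from now on.

### 2.2 The block PSB process

Write $\mathcal K_k(H,Y)=\mathcal R(Y,HY,\dots,H^{k-1}Y)$ and $\mathcal K_k=\mathcal K_k(H,G)$. The block PSB process [6, 13] builds an orthonormal basis of $\mathcal K_k$, together with a block bidiagonal projection of $C$. It uses $k$ block products with $C^T$ and $k$ with $C$.

If $D$ is rank deficient and dependent columns are not deflated, the subspace in [6] may be larger. Section 3.1 covers that case too. It uses only that the subspaces are nested, lie in $\mathcal R(C^T)$, contain $\mathcal R(G)$, and satisfy $H\mathcal K_j\subseteq\mathcal K_{j+1}$.

Let $\Pi_k$ be the orthogonal projector onto $\mathcal K_k$, with $\Pi_0=0$, and define

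$$
\delta_k=\|(I-\Pi_k)X_{\rm opt}\|_F,\qquad \varepsilon_k=\|(I-\Pi_k)S\|_F .
$$

## 3 The block PSB method for NNRLS

The $k$-th iterate is

$$
X_k=\arg\min_{\mathcal R(X)\subseteq\mathcal K_k}f(X).
$$

By the range inclusion in Lemma 1, $X_k$ is also the solution of (1) with $C$ replaced by $C\Pi_k$.

### 3.1 Convergence analysis

Fix $k\ge1$ and put $L=\varkappa-1$. Call a triple $(\phi,t,\rho)$ *admissible* if $\phi\in\mathcal P_k$, $t>0$, $\phi(-1)=0$, and

$$
h\,(\phi(h)-1)^2+\frac{(\phi(h)-t)^2}{t}\le\rho h\qquad\text{for all }h\in[0,L].\tag{7}
$$

Let $\rho_k(\varkappa)$ be the infimum of $\rho$ over all admissible triples. It is nondecreasing in $\varkappa$. Inequality (7) implies $\phi(0)=t$, and also $(\phi-1)^2\le\rho$ on $[0,L]$. Define

$$
\alpha_k=\Big(1+\frac1\varkappa\cot^2\frac\pi{4k}\Big)^{-1},\qquad \gamma_k=\frac{16\varkappa}{\varkappa-1}\,q^{2k}.
$$

Four lemmas precede the main theorem. The first constructs admissible triples.

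**Lemma 2.** *(i) There is an admissible triple with $t=1-\alpha_k$ and $\rho=\alpha_k^2$.*

*(ii) If $\gamma_k<1$, there is an admissible triple with $t=1-\gamma_k$ and $\rho=\gamma_k$.*

**Proof.** Put $\tau=1/t$ and $c=1-t$. The relation

$$
(h+\tau)\phi(h)=(h+1)\big(1+hW(h)\big)
$$

matches the polynomials $\phi\in\mathcal P_k$ with $\phi(-1)=0$, $\phi(0)=t$ bijectively with the polynomials $W\in\mathcal P_{k-1}$ with $\tau W(-\tau)=1$. Moreover,

$$
(h+\tau)\big[h(\phi-1)^2+\tau(\phi-t)^2\big]=\big((h+\tau)\phi-h-1\big)^2+h\tau c^2 .
$$

Admissibility is therefore equivalent to

$$
\tau W(-\tau)=1,\qquad h(h+1)^2W(h)^2\le\rho h+\tau(\rho-c^2)\quad\text{on }[0,L].\tag{8}
$$

(i) Let $y=\varkappa\tan^2\frac\pi{4k}$ and $\tau_1=1+y$. Then $\alpha_k=y/(1+y)=1-1/\tau_1$ and $y/(L+\tau_1)=\sin^2\frac\pi{4k}$. Define

$$
W_1(h)=-\frac{\alpha_k}{h+1}\,T_k\Big(1-2\,\frac{h+\tau_1}{L+\tau_1}\Big).\tag{9}
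$$

At $h=-1$ the argument of $T_k$ is its zero $\cos\frac\pi{2k}$, so $W_1\in\mathcal P_{k-1}$. Also $\tau_1W_1(-\tau_1)=1$, and $(h+1)|W_1|\le\alpha_k$ on $[0,L]$. Hence (8) holds with $c=\alpha_k$ and $\rho=\alpha_k^2$.

(ii) Write $q=e^{-\theta}$ and $x=q^{2k}$. Then $\sinh^2\frac\theta2=1/L$ and $\gamma_k=8(1+\cosh\theta)x$. Put $m_j=j+\frac12$. For $h=L\sin^2\frac\varphi2$ with $0<\varphi\le\pi$, define

$$
W_2(h)=\frac2{\sqrt{Lh}}\sum_{j=0}^{k-1}\sinh(m_j\theta)\sin(m_j\varphi).
$$

Each $\sin(m_j\varphi)/\sin\frac\varphi2$ is a polynomial of degree $j$ in $h$, so $W_2\in\mathcal P_{k-1}$. It is a Christoffel–Darboux kernel [16]. Multiplied by $\cosh\theta-\cos\varphi=2(h+1)/L$, the sum telescopes by the three-term recurrences of its two factors. The result is

$$
\sqrt{h(h+1)}\,W_2(h)=\sqrt{\frac L{h+1}}\;\big(\xi\sin k\varphi-\zeta\cos k\varphi\big),
$$

where $\xi=\cosh k\theta\,\sinh\frac\theta2\cos\frac\varphi2$ and $\zeta=\sinh k\theta\,\cosh\frac\theta2\sin\frac\varphi2$. Since

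$$
\sinh^2\tfrac\theta2\cos^2\tfrac\varphi2+\cosh^2\tfrac\theta2\sin^2\tfrac\varphi2=\frac{h+1}L,
$$

we can write

$$
\sqrt{h(h+1)}\,W_2(h)=E(\varphi)\sin\big(k\varphi-\psi(\varphi)\big),\qquad \sinh k\theta\le E(\varphi)\le\cosh k\theta .\tag{10}
$$

Here $\psi=\arg(\xi+\mathrm i\zeta)$ is continuous, with $\psi(0)=0$ and $\psi(\pi)=\pi/2$. The phase $k\varphi-\psi$ therefore reaches $\frac\pi2,\frac{3\pi}2,\dots,(k-\frac12)\pi$ in turn. So $W_2$ alternates in sign at $k$ points of $(0,L]$, at which $\sqrt{h(h+1)}\,|W_2|\ge\sinh k\theta$. In particular, all zeros of $W_2$ are positive.

For $\tau=L\sinh^2\frac{\theta'}2$ with $\theta'>0$, set

$$
g(\tau):=\sqrt L\,\tau W_2(-\tau)=2\sqrt\tau\sum_{j=0}^{k-1}\sinh(m_j\theta)\sinh(m_j\theta').\tag{11}
$$

By the location of the zeros, $g$ is a polynomial with nonnegative coefficients. It is thus increasing and convex for $\tau\ge0$. Let

$$
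\Sigma=\sum_{j=0}^{k-1}\cosh(2m_j\theta)=\frac{\sinh2k\theta}{2\sinh\theta}=\frac{1-x^2}{4x\sinh\theta}.
$$

At $\tau=1$ we have $\theta'=\theta$ and $d\theta'/d\tau=\tanh\frac\theta2$. Hence $g(1)=\Sigma-k$ and

$$
g'(1)=\frac{\Sigma-k}2+\frac12\tanh\frac\theta2\,\frac{d\Sigma}{d\theta}
=\frac{\Sigma+k\cosh2k\theta}{2(1+\cosh\theta)}-\frac k2 .
$$

Now take $\tau=1/(1-\gamma_k)\ge1+\gamma_k$. Since $\gamma_k<1$ and $x<1/16$, convexity gives

$$
\begin{aligned}
g(\tau)&\ge g(1)+\gamma_kg'(1)=(1+4x)\Sigma+k\Big(1+2x^2-\frac{\gamma_k}2\Big)\\
&\ge(1+4x)\Sigma\ge\frac{1+x}{4x\sinh\theta}=\frac{\sqrt L\cosh k\theta}{\sqrt{\gamma_k}} .
\end{aligned}
$$

By (10), the polynomial $W=W_2/(\tau W_2(-\tau))$ satisfies $h(h+1)W^2\le\gamma_k$ on $[0,L]$. For $c=\rho=\gamma_k$, the right-hand side in (8) equals $\gamma_k(h+1)$. So (8) holds. ∎

The next lemma carries (7) over to the matrix problem. It allows an arbitrary starting matrix, as Section 4 requires.

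**Lemma 3.** *Let $(\phi,t,\rho)$ be admissible and let $X_0\in\mathbb R^{n\times\ell}$. There is a matrix $Y$ with $\mathcal R(Y)\subseteq\mathcal K_k+\mathcal K_{k+1}(H,X_0)$ such that*

$$
f(Y)-f(X_{\rm opt})\le\frac\rho2\|C(X_0-X_{\rm opt})\|_F^2+\mu\beta\big((1-t)X_0\big).
$$

**Proof.** For $1\le i\le\ell$, put

$$
H_i=\frac{\sigma_i(H-aI)}{\sigma_ia+\mu},\qquad e_i=(X_0-X_{\rm opt})v_i,\qquad Yv_i=X_0v_i-\phi(H_i)e_i .
$$

The spectrum of $H_i$ lies in $[0,L]$, and $I+H_i$ is a multiple of $A_i$. The polynomial $\phi$ is divisible by $1+h$, and $A_ie_i=A_iX_0v_i-\sigma_iGv_i$ by (5). Hence $\mathcal R(Y)$ lies in the stated subspace.

Next,

$$
\big(Y-(1-t)X_0\big)v_i=t\sigma_is_i+\big(tI-\phi(H_i)\big)e_i .
$$

This vanishes for $i>r$, because then $\sigma_i=0$, $H_i=0$ and $\phi(0)=t$. Subadditivity of $\beta$ and (6) with $w=t\sigma_i$ give

$$
\beta(Y)\le\beta\big((1-t)X_0\big)+\sum_{i\le r}\frac{\|(\phi(H_i)-tI)e_i\|_2^2}{2t\sigma_i}.\tag{12}
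$$

Let $i\le r$, let $z$ be an eigenvalue of $H$, and let $h$ be the corresponding eigenvalue of $H_i$. Multiply (7) by $a+\mu/\sigma_i$ and add $a(\phi(h)-1)^2\le\rho a$. This yields

$$
z(\phi(h)-1)^2+\frac{\mu}{t\sigma_i}(\phi(h)-t)^2\le\rho z .
$$

Since $(Y-X_{\rm opt})v_i=(I-\phi(H_i))e_i$, it follows that

$$
\|C(Y-X_{\rm opt})v_i\|_2^2+\frac\mu{t\sigma_i}\|(\phi(H_i)-tI)e_i\|_2^2\le\rho\|Ce_i\|_2^2 .
$$

For $i>r$ we have $\|C(Y-X_{\rm opt})v_i\|_2^2=(1-t)^2\|Ce_i\|_2^2\le\rho\|Ce_i\|_2^2$. Sum over $i$ and use (4) and (12). ∎

We turn to the approximation properties of $\mathcal K_k$.

**Lemma 4.** *For $k\ge0$, we have $\delta_k\le2q^k\|X_{\rm opt}\|_F$ and $\varepsilon_k\le2\sqrt\ell\,q^k$. For $k\ge1$ and $i\le r$,*

$$
\varepsilon_k\le\min\Big\{\sqrt r,\ \frac{\delta_k}{\sigma_r},\ \frac{\|H\|_2\,\delta_{k-1}}\mu\Big\},\tag{13}
$$

$$
\mu\|(I-\Pi_k)A_i^{-1}S\|_F\le4\sqrt\ell\,kq^k .\tag{14}
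$$

**Proof.** Apply the Chebyshev estimate [8, Section 3.1] to $A_is_i=Gv_i$, as in [6, Lemma 3]. It gives $\|(I-\Pi_k)s_i\|_2\le2q^k\|s_i\|_2$, which proves the first two bounds.

For $i>r$ we have $s_i=Gv_i/\mu\in\mathcal K_1$. With (5), this gives the first two bounds in (13). The third follows from

$$
\mu(I-\Pi_k)S=-(I-\Pi_k)H(I-\Pi_{k-1})X_{\rm opt}.
$$

For (14), let $\kappa_i$ be the condition number of $A_i$. Put $q_i=\frac{\sqrt{\kappa_i}-1}{\sqrt{\kappa_i}+1}\le q$ and $\widetilde H=((a+b)I-2H)/(b-a)$. The generating function of the Chebyshev polynomials gives

$$
\mu A_i^{-1}=\omega_i\Big(I+2\sum_{j\ge1}q_i^jT_j(\widetilde H)\Big),\qquad
\omega_i=\frac\mu{\sqrt{(\sigma_ia+\mu)(\sigma_ib+\mu)}}\le\kappa_i^{-1/2}\le1-q_i .
$$

We have $\|T_j(\widetilde H)\|_2\le1$, and $T_j(\widetilde H)\mathcal K_{k-j}\subseteq\mathcal K_k$ for $j<k$. So $\|(I-\Pi_k)T_j(\widetilde H)S\|_F$ is at most $\varepsilon_{k-j}$ for $j<k$, and at most $\sqrt\ell$ for all $j$. The left-hand side of (14) is therefore at most

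$$
\omega_i\sqrt\ell\Big(2q^k+4(k-1)q^k+\frac{2q_i^k}{1-q_i}\Big)\le4\sqrt\ell\,kq^k. \qquad ∎
$$

For the last lemma, let $\widetilde s_i\in\mathcal K_k$ be the Galerkin solution of $A_is_i=Gv_i$, and put $\widetilde S=\sum_i\widetilde s_iv_i^T$. Thus $\widetilde SM$ is the approximation that block CG would produce if $M$ were known in advance.

**Lemma 5.** *With $\Delta=|X_k|-M$,*

$$
\|X_k-\widetilde SM\|_F\le\|\Delta\|_F\le\frac{\chi\|D\|_2^2}\mu\,\|\widetilde S^T\widetilde S-S^TS\|_F .
$$

**Proof.** Apply Lemma 1 to the data $(C\Pi_k,D)$. Denote the resulting matrices by $M_k=|X_k|$, $R_k=D-CX_k$ and $S_k=\Pi_kC^TR_k/\mu$.

Let $\widehat H=\Pi_kH\Pi_k$. For $Q\in\{M,M_k\}$, define $\mathcal A_Q(Y)=\widehat HYQ+\mu Y$. These operators are self-adjoint and commute with $Y\mapsto\widehat HY$. By Lemma 1(iii), their spectra lie in $[\mu,\mu\chi]$. Since $\mathcal A_M(\widetilde S)=G=\mathcal A_{M_k}(S_k)$, the matrix $\Theta=\widetilde S-S_k$ satisfies

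$$
\mathcal A_M(\Theta)=\widehat HS_k\Delta,\qquad \mathcal A_{M_k}(\Theta)=\widehat H\widetilde S\Delta .\tag{15}
$$

Because $\Delta$ is symmetric, (15) gives

$$
\langle\widetilde S^T\widetilde S-S_k^TS_k,\Delta\rangle=\langle\Theta,\widetilde S\Delta\rangle+\langle\Theta,S_k\Delta\rangle\ge\frac1{\mu\chi}\|CS_k\Delta\|_F^2 .
$$

The matrices $Z=I-S^TS$ and $Z_k=I-S_k^TS_k$ are positive semidefinite, and $ZM=Z_kM_k=0$. Hence

$$
\langle S_k^TS_k-S^TS,\Delta\rangle=\langle Z,M_k\rangle+\langle Z_k,M\rangle\ge\langle Z_k,M\rangle .
$$

Adding the two inequalities, we obtain

$$
\frac1{\mu\chi}\|CS_k\Delta\|_F^2+\langle Z_k,M\rangle\le\langle\widetilde S^T\widetilde S-S^TS,\Delta\rangle .\tag{16}
$$

The left-hand side of (16) controls $\Delta$. Indeed,

$$
\|\Delta\|_F^2=\|S_k\Delta\|_F^2+\langle Z_k,M^2\rangle\le\|S_k\Delta\|_F^2+\sigma_1\langle Z_k,M\rangle,
$$

and $\|R_k\|_2\le\|D\|_2$ gives

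$$
\|S_k\Delta\|_F^2=\frac1\mu\langle R_k\Delta,CS_k\Delta\rangle\le\frac12\|\Delta\|_F^2+\frac{\|D\|_2^2}{2\mu^2}\|CS_k\Delta\|_F^2 .
$$

Using $2\sigma_1\le\|D\|_2^2/\mu$ and (16), we conclude that

$$
\|\Delta\|_F^2\le\frac{\|D\|_2^2}{\mu^2}\|CS_k\Delta\|_F^2+2\sigma_1\langle Z_k,M\rangle
\le\frac{\chi\|D\|_2^2}\mu\langle\widetilde S^T\widetilde S-S^TS,\Delta\rangle .
$$

The Cauchy–Schwarz inequality gives the second bound of the lemma.

For the first bound, note that $X_k-\widetilde SM=S_k\Delta-\Theta M$. By (15), $\mathcal A_M(X_k-\widetilde SM)=\mu S_k\Delta$. Since $\|\mathcal A_M^{-1}\|\le1/\mu$ and $\|S_k\|_2\le1$, the bound follows. ∎

We can now prove the main theorem.

**Theorem 1.** *Let $X_{\rm opt}\ne0$ and $\varkappa>1$, with $C$ and $X_{\rm opt}$ of any rank. For every $k\ge1$, the following assertions hold.*

*(i) We have $\rho_k(\varkappa)\le\min\{\alpha_k^2,\gamma_k\}$ and*

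$$
f(X_k)-f(X_{\rm opt})\le\rho_k(\varkappa)\,\big(f(0)-f(X_{\rm opt})\big).
$$

*(ii) With $\varepsilon_k$ bounded by (13),*

$$
\frac{\lambda_+}2\|X_k-X_{\rm opt}\|_F^2\le f(X_k)-f(X_{\rm opt})\le\frac12\big(\|H\|_2\delta_k+\mu\varepsilon_k\big)\delta_k .
$$

*(iii) The symmetric polar factors satisfy*

$$
\big\||X_k|-|X_{\rm opt}|\big\|_F\le\eta_k:=\frac{10\sqrt\ell\,\chi^2\|D\|_2^2}\mu\,kq^k\varepsilon_k\le80\sqrt\ell\,\chi^3\,kq^{2k-1}\|X_{\rm opt}\|_F .
$$

*(iv) The iterates satisfy*

$$
\|X_k-X_{\rm opt}\|_F\le\frac{\varkappa+1}{2\sqrt\varkappa}\,\delta_k+\eta_k .
$$

**Proof.** (i) The bound on $\rho_k$ follows from Lemma 2. (If $\gamma_k\ge1$, the minimum is $\alpha_k^2$.) By (4), $f(0)-f(X_{\rm opt})=\frac12\|CX_{\rm opt}\|_F^2$. Apply Lemma 3 with $X_0=0$ and take the infimum over admissible triples.

(ii) The first inequality follows from (4), since $\mathcal R(X_k-X_{\rm opt})\subseteq\mathcal R(C^T)$. By (6) with $w=\sigma_i$ and the Cauchy–Schwarz inequality,

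$$
\beta(\Pi_kX_{\rm opt})\le\frac12\sum_{i\le r}\sigma_i\|(I-\Pi_k)s_i\|_2^2\le\frac12\delta_k\varepsilon_k .
$$

Now use $f(X_k)\le f(\Pi_kX_{\rm opt})$ and (4).

(iii) Put $z_i=\widetilde s_i-s_i$ and $d_i=\|(I-\Pi_k)s_i\|_2$. Then $z_i=0$ for $i>r$. Since $A_iz_i\perp\mathcal K_k$, we have $z_i^TA_iz_i\le\|A_iz_i\|_2\,d_i$. We combine this with two standard inequalities, the second due to Kantorovich:

$$
\|Az\|_2^2\le\|A\|_2\,z^TAz,\qquad \|z\|_2\|Az\|_2\le\frac{\varkappa+1}{2\sqrt\varkappa}\,z^TAz .
$$

Both hold for any positive definite $A$ of condition number at most $\varkappa$. They give

$$
\|A_iz_i\|_2\le\mu\chi d_i,\qquad \|z_i\|_2\le\frac{\varkappa+1}{2\sqrt\varkappa}\,d_i\le\sqrt\chi\,d_i .\tag{17}
$$

Next we use the Aubin–Nitsche duality argument [5]. Galerkin orthogonality gives

$$
S^Tz_i=\big((I-\Pi_k)A_i^{-1}S\big)^TA_iz_i .
$$

By (14) and (17), $\|S^T(\widetilde S-S)\|_F\le4\sqrt\ell\,\chi kq^k\varepsilon_k$. Also $\|\widetilde S-S\|_F^2\le\chi\varepsilon_k^2\le2\sqrt\ell\,\chi q^k\varepsilon_k$. Consequently,

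$$
\|\widetilde S^T\widetilde S-S^TS\|_F\le2\|S^T(\widetilde S-S)\|_F+\|\widetilde S-S\|_F^2\le10\sqrt\ell\,\chi kq^k\varepsilon_k .
$$

Lemma 5 gives the first inequality in (iii). The second follows from Lemma 4, which yields

$$
\frac{\|D\|_2^2}{\mu}\,\varepsilon_k\le4\chi\delta_{k-1}\le8\chi q^{k-1}\|X_{\rm opt}\|_F .
$$

(iv) We have $\|\widetilde SM-X_{\rm opt}\|_F^2=\sum_i\sigma_i^2\|z_i\|_2^2$ and $\delta_k^2=\sum_i\sigma_i^2d_i^2$. Use (17), Lemma 5 and (iii). ∎

**Remark 3.1.** Assertion (ii) and (13) contain both bounds in (2). In the second bound, $\sqrt5/\sigma_\ell$ becomes $1/\sigma_r$, and the rank condition disappears. They also contain the bounds of [6] on $\|X_k-X_{\rm opt}\|_F$. Those are printed with $\sigma_\ell(C)$, but their proof uses $\sigma_n(C)=\sqrt{\lambda_+}$.

Assertion (i) depends on the data only through $\varkappa$. Since $\varkappa\le\chi$, relative accuracy $\epsilon$ is reached once

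$$
k\ge\frac{\sqrt\chi}4\,\ln\frac{16\chi}{(\chi-1)\epsilon},
$$

and this number is known before the problem is solved.

**Remark 3.2.** By Weyl's inequality, (iii) shows that every singular value of $X_k$ is within $\eta_k=\mathcal O(kq^{2k})$ of the corresponding singular value of $X_{\rm opt}$. This includes the zero singular values, and strict complementarity is not needed. By (13), $\eta_k\le\mathcal O(kq^k)\,\delta_k$. Thus (iv) says that $X_k$ is a near-best approximation from $\mathcal K_k$, with a leading constant that depends only on $\varkappa$. The constants in $\eta_k$ are not optimized, and $\chi$ may be much larger than $\varkappa$.

### 3.2 Optimality of the bound

We first show that the two estimates of $\rho_k$ are sharp in their respective ranges.

**Lemma 6.** *(i) If $\alpha_k^2\ge\frac12$, and in particular if $k\le\sqrt\varkappa/2$, then $\rho_k(\varkappa)=\alpha_k^2$.*

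*(ii) If $\gamma_k\le\frac14$, then*

$$
1-4\sqrt{\gamma_k}\,\ln\frac{11}{\sqrt{\gamma_k}}\le\frac{\rho_k(\varkappa)}{\gamma_k}\le1 .
$$

*Hence $\rho_k(\varkappa)/\gamma_k\to1$ as $\gamma_k\to0$, uniformly in $k$ and $\varkappa$.*

**Proof.** We use a classical comparison principle. Let $W,W_0\in\mathcal P_{k-1}$. Suppose that $W_0$ takes nonzero values of alternating sign at $0<h_1<\dots<h_k$, and that $|W(h_j)|\le\omega|W_0(h_j)|$ for all $j$. Then

$$
|W(-\tau)|\le\omega|W_0(-\tau)|\le\omega|W_0(-\tau')|\qquad(0<\tau\le\tau').\tag{18}
$$

The first inequality holds because all terms of the Lagrange interpolation formula for $W_0(-\tau)$ have the same sign. The second holds because all zeros of $W_0$ are positive.

(i) In the notation of (9), $\alpha_k^2\ge\frac12$ means $y\ge1+\sqrt2$. This holds for $k\le\sqrt\varkappa/2$, since then $y\ge\pi^2/4$. Take the nodes

$$
h_j=-\tau_1+(L+\tau_1)\sin^2\frac{j\pi}{2k},\qquad j=1,\dots,k .
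$$

At these nodes, $(h_j+1)W_1(h_j)=\pm\alpha_k$ with alternating signs. Moreover, $h_1=4y\cos^2\frac\pi{4k}-1-y\ge y-1$. Hence $\alpha_kh_1\ge y(y-1)/(1+y)\ge1$.

Suppose that (8) holds with $\rho<\alpha_k^2$, and put $t_1=1/\tau_1=1-\alpha_k$. Setting $h=0$ gives $c^2\le\rho$, so $t>t_1$ and $\tau<\tau_1$. Since $\alpha_k^2-c^2\le2\alpha_k(t-t_1)$,

$$
(h_j+1)^2W(h_j)^2<\alpha_k^2+\frac{\tau_1(\alpha_k^2-c^2)}{h_1}\le\alpha_k^2\Big(\frac{2t}{t_1}-1\Big)\le\alpha_k^2\Big(\frac t{t_1}\Big)^2 .
$$

So (18) applies with $W_0=W_1$ and some $\omega<t/t_1$. It gives $t=W(-\tau)\le\omega W_1(-\tau_1)=\omega t_1<t$, a contradiction.

(ii) Put $\epsilon=\sqrt{\gamma_k}\le\frac12$ and $\bar\tau=1/(1-\epsilon)$, and let (8) hold with $\rho\le\gamma_k$. Then $|c|\le\epsilon$, so $\tau\le\bar\tau$ and $h(h+1)W^2\le\rho\bar\tau$. Apply (18) with $W_0=W_2$ at the $k$ points found after (10). This gives

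$$
1=\tau W(-\tau)\le\frac{\sqrt{\rho\bar\tau}\;g(\bar\tau)}{\sqrt L\sinh k\theta}.
$$

Write $\bar\tau=L\sinh^2\frac{\theta'}2$. Convexity of $\sinh$ gives $1\le\theta'/\theta\le\sqrt{\bar\tau}$, and $\sqrt{\bar\tau}\le1+\epsilon$ because $\epsilon\le\frac12$. The function $e^{-z}\sinh(z)/z$ is decreasing for $z>0$. Hence (11) yields

$$
g(\bar\tau)\le\bar\tau e^{k\theta\epsilon}g(1)\le\bar\tau e^{k\theta\epsilon}\,\Sigma .
$$

Since $\Sigma/(\sqrt L\sinh k\theta)=(1+x)/\epsilon$, we obtain

$$
\rho\ge\gamma_k(1-\epsilon)^3(1+x)^{-2}e^{-2k\theta\epsilon}\ge\gamma_k\big(1-3\epsilon-2x-2k\theta\epsilon\big).
$$

Finally, $2x\le\epsilon$. Also $\gamma_k\le16e^{-k\theta}$, so $k\theta\le2\ln(4/\epsilon)$. The claim follows because $1+\ln4<\ln11$. ∎

The next theorem shows that $\rho_k$ is the exact worst case. Its proof combines minimax duality, as in the lower bounds of [4], with the resisting oracle of Nemirovski and Yudin [12].

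**Theorem 2.** *Let $k,\ell\ge1$, $\kappa>1$ and $0<\rho<\rho_k(\kappa)$.*

*(i) There is a problem (1) with $\varkappa\le\kappa$, in which $C$, $D$ and $X_{\rm opt}$ have full column rank, such that every $X$ with $\mathcal R(X)\subseteq\mathcal K_k$ satisfies*

$$
f(X)-f(X_{\rm opt})\ge\rho\,\big(f(0)-f(X_{\rm opt})\big)>0 .\tag{19}
$$

*(ii) Fix $J$, and let $m=n$ be sufficiently large. Consider any deterministic algorithm that is given $D$ and $\mu$, and that accesses $C$ only through at most $J$ products $CY$ or $C^TY$, each with at most $J$ columns. If at most $k$ of these products are with $C^T$, then its output satisfies (19) on some problem with $\varkappa\le\kappa$.*

**Proof.** (i) For $0<h\le\kappa-1$, define

$$
\Phi_h(\phi,t)=(\phi(h)-1)^2+\frac{(\phi(h)-t)^2}{th}
$$

on the convex set $\Omega=\{(\phi,t):\phi\in\mathcal P_k,\ \phi(-1)=0,\ t>0\}$. Each $\Phi_h$ is convex.

Since $\rho<1$, the inequality $\Phi_h\le\rho$ confines $\phi(h)$ and $t$ to compact subsets of $(0,\infty)$. The sets $\{\Phi_h\le\rho\}$ are therefore closed, and the intersection of $k$ distinct ones is compact. The intersection of all of them is empty, because $\rho<\rho_k(\kappa)$. So finitely many already have empty intersection.

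We now use the convex theorem of the alternative [15, Theorem 21.1]. It states that if finitely many convex functions are never simultaneously negative on a convex set, then some convex combination of them is nonnegative there. We obtain distinct nodes $h_1,\dots,h_N\in(0,\kappa-1]$ and weights $w_j>0$ with sum one such that

$$
\sum_jw_j\Phi_{h_j}\ge\rho\quad\text{on }\Omega .
$$

Let $u\in\mathbb R^N$ be a unit vector with $u_j^2$ proportional to $w_j/h_j$. Put

$$
\mu=1,\qquad C_0=\operatorname{diag}(\sqrt{h_j}),\qquad H_0=C_0^2,\qquad d_0=C_0^{-1}(H_0+I)u,
$$

and let $f_0$ be the corresponding objective. Since $C_0^T(d_0-C_0u)=u$, its minimizer is $u$, and $\varkappa\le\kappa$.

Any nonzero $x\in\mathcal K_k(H_0,C_0^Td_0)$ has the form $x=\phi(H_0)u$ with $\phi\in\mathcal P_k$ and $\phi(-1)=0$. Put $t=\|x\|_2$. Then (4) and (6) give

$$
f_0(x)-f_0(u)=\frac12\sum_jh_ju_j^2\,\Phi_{h_j}(\phi,t)\ge\frac\rho2\,u^TH_0u=\rho\,\big(f_0(0)-f_0(u)\big).
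$$

The case $x=0$ is trivial. This proves (i) for $\ell=1$, and it also shows that $N>k$.

For general $\ell$, take $C_1=C_0\otimes I_\ell$ and $D_1=d_0\otimes I_\ell$, with objective $f_1$. Let $x_j$ be the part of the $j$-th column of $X$ that belongs to the $j$-th copy of $\mathbb R^N$. Duality between the nuclear and spectral norms gives $\|X\|_*\ge\sum_j\|x_j\|_2$. Hence $f_1(X)\ge\sum_jf_0(x_j)$, with equality for $X=x\otimes I_\ell$. The solution is thus $u\otimes I_\ell$. The block Krylov subspace is the direct sum of the $\ell$ scalar ones, so (19) follows.

(ii) The $h_j$ are distinct and $d_0$ has no zero entry, so the PSB process for $(C_0,d_0)$ runs for $N$ steps. After orthogonal changes of basis, we may assume that $C_0$ is lower bidiagonal and $d_0$ is a multiple of the first coordinate vector. The scalar Krylov subspace is then spanned by the first $k$ coordinate vectors.

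Let $U=(U_1,\dots,U_N)$ and $V=(V_1,\dots,V_N)$ have orthonormal columns, in blocks of width $\ell$. Set $C=UC_1V^T$ and $D=UD_1$. Then $f(X)\ge f_1(V^TX)$, with equality if $\mathcal R(X)\subseteq\mathcal R(V)$. So $f(0)$, the optimal value and $\sigma_1$ are unchanged, and $\varkappa\le\kappa$.

We choose the blocks while the algorithm runs. Each new block is taken orthogonal to the earlier blocks of its family and to all matrices queried so far. This is possible if $n\ge J^2+(N+1)\ell$. Initially only $U_1$ is fixed, and it determines $D$.

Suppose that $j$ products with $C^T$ have been answered, and that $V_1,\dots,V_j$ and $U_1,\dots,U_{j+1}$ are fixed. By bidiagonality, these blocks determine the answer to a query $CY$. To answer a query $C^TY$, we first fix $V_{j+1}$ and $U_{j+2}$, after which the answer is determined.

When the algorithm outputs $X$, at most $k$ blocks of $V$ have been fixed. We choose the remaining ones orthogonal to $X$ as well. Then the range of $V^TX$ lies in the $k$-th Krylov subspace of $(C_1,D_1)$, and (i) gives (19). ∎

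## 4 Restart method

To limit storage, Algorithm 3 of [6] fixes a cycle length $s$ and computes

$$
X^{(i+1)}=\arg\min\big\{f(X):\ \mathcal R(X)\subseteq\mathcal K_s\big(H,(G\ \ X^{(i)})\big)\big\}.\tag{20}
$$

**Theorem 3.** *Let $X_{\rm opt}\neq0$ and $\varkappa>1$. For every $s\ge2$ and every starting matrix $X^{(1)}$, the iterates (20) satisfy*

$$
f(X^{(i+1)})-f(X_{\rm opt})\le\min\{\alpha_{s-1},\gamma_{s-1}\}\,\big(f(X^{(i)})-f(X_{\rm opt})\big),
$$

*where $\alpha_{s-1}\le\big(1+(s-1)^2/\varkappa\big)^{-1}<1$. If $\mathcal R(X^{(1)})\subseteq\mathcal R(C^T)$, as in [6], then also*

$$
\|X^{(i)}-X_{\rm opt}\|_F^2\le\frac2{\lambda_+}\big(f(X^{(i)})-f(X_{\rm opt})\big).
$$

**Proof.** Apply Lemma 3 with $k=s-1$ and $X_0=X^{(i)}$. The matrix $Y$ is feasible in (20). For $t\le1$ we have $\beta((1-t)X_0)=(1-t)\beta(X_0)$, so (4) gives

$$
f(X^{(i+1)})-f(X_{\rm opt})\le\max\{\rho,1-t\}\,\big(f(X^{(i)})-f(X_{\rm opt})\big).
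$$

The first triple of Lemma 2 gives the factor $\alpha_{s-1}$. The second gives $\gamma_{s-1}$ whenever $\gamma_{s-1}<1$. The bound on $\alpha_{s-1}$ follows from $\cot\frac\pi{4k}\ge k$. Finally, (20) preserves the inclusion $\mathcal R(X^{(i)})\subseteq\mathcal R(C^T)$, so the last assertion follows from (4). ∎

**Remark 4.1.** The convergence result in [6, Remark 4.1] requires $\operatorname{rank}(C)=n$, $\operatorname{rank}(X_{\rm opt})=\ell$ and sufficiently large $s$. Its rate is governed by $(b+\mu/\sigma_\ell)/(a+\mu/\sigma_1)$, which is at least $\varkappa$ and is unbounded as $\sigma_\ell\to0$. Theorem 3 removes the three requirements and uses $\varkappa$ itself.

The objective error is reduced by a factor $\epsilon$ after at most $\lceil(1+\varkappa/(s-1)^2)\ln(1/\epsilon)\rceil$ cycles. Cycles of length about $\sqrt\varkappa$ therefore keep the $\mathcal O(\sqrt\varkappa\ln(1/\epsilon))$ count of block products of the unrestarted method. A cycle from the zero matrix consists of $s$ unrestarted steps. By Theorem 2, no factor valid for all starting matrices can be smaller than $\rho_s(\varkappa)$.

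## 5 Examples

Both examples are exact calculations. For numerical experiments with the method, see [6, Section 5].

### 5.1 The worst case after one step

For $k=1$, admissibility forces $\phi(h)=t(1+h)$. Then (7) reads $(t(1+h)-1)^2+th\le\rho$. The left-hand side is convex in $h$, so it suffices to check $h=0$ and $h=\varkappa-1$. Minimizing over $t$ gives

$$
\rho_1(\varkappa)=
\begin{cases}
1-\dfrac{(\varkappa+1)^2}{4\varkappa^2},&1<\varkappa\le1+\sqrt2,\\[8pt]
\Big(\dfrac\varkappa{\varkappa+1}\Big)^2,&\varkappa\ge1+\sqrt2 .
\end{cases}
$$

The two branches meet at $\rho_1=\frac12$, so the threshold $\frac12$ in Lemma 6(i) cannot be lowered. Both branches exceed the one-step CG factor $\big(\frac{\varkappa-1}{\varkappa+1}\big)^2$. Thus NNRLS shares the exponent of CG but has a different worst-case constant.

### 5.2 A nearly flat objective

Take $\ell=1$, $\mu=1$, $C=\operatorname{diag}(1,\epsilon)$ and $D=(0,\ \epsilon+1/\epsilon)^T$, with $0<\epsilon<1$. Then $X_{\rm opt}=(0,1)^T$, $\varkappa<2$, and

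$$
f(tX_{\rm opt})-f(X_{\rm opt})=\tfrac12\epsilon^2(1-t)^2\qquad(t\ge0).
$$

The initial error is $\epsilon^2/2$, while $\mu\|X_{\rm opt}\|_*=1$. A bound relative to $\frac12\|CX_{\rm opt}\|_F^2+\mu\|X_{\rm opt}\|_*$ therefore does not imply (3).

The proximal gradient method with step $1/\|H\|_2$, started at zero, has relative objective error $(1-\epsilon^2)^{2k}$ after $k$ steps. Unlike the block PSB method, it has no convergence rate that depends on $\varkappa$ alone.

## 6 Conclusions

We have analyzed the block PSB method for NNRLS in exact arithmetic, with exact projected solutions and without rank conditions.

First, its worst-case relative objective error after $k$ steps is exactly $\rho_k(\varkappa)$. In large dimension, this is optimal among deterministic algorithms based on block products. The factor is known in closed form for $k\le\sqrt\varkappa/2$ and is asymptotic to $\frac{16\varkappa}{\varkappa-1}q^{2k}$.

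Second, the singular values of the iterates converge at the rate $\mathcal O(kq^{2k})$, and the iterates are near-best approximations from the Krylov subspace.

Third, the restarted method converges globally and linearly for every $s\ge2$.

We have not found a closed form for $\rho_k(\varkappa)$ between the two ranges of Lemma 6. The exact factor for a restart cycle, and an exact lower bound for randomized algorithms, also remain to be determined.
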